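# Tight Bounds for Scheduling Unsplittable Flows under Endpoint Capacity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online scheduling of flows on capacitated nodes so as to minimize the maximum response time. Pa, Rajaraman and Stalfa showed that if flows may be split across rounds, then capacity augmentation $s$ gives competitive ratio $1/(s-1)$, up to rounding, however many endpoints a flow has. We determine how much of this guarantee survives without splitting. Our tight bounds concern the asymptotic ratio, as the optimum grows. They hold for every integer capacity augmentation $s\ge2$ and for every speed $s>1$.

Our main result is that when the number of endpoints per flow is unrestricted, the best ratio is exactly
$$\frac1{s-1}+\frac1s .$$
The lower bound holds for randomized algorithms, even with unit demands and capacities. The matching algorithm is deterministic and handles all demands and capacities, but takes exponential time. For two endpoints with unit demands and capacities, the best ratio is exactly $1/(s-1)$ and is attained in polynomial time. At augmentation 2 this improves the previous ratio of 2 to $1+o(1)$.

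## 1 Introduction

In *Endpoint Capacitated Flow Scheduling* (ECFS), jobs arrive over time, and each job needs capacity at all of its endpoints simultaneously. The basic case has two endpoints per job and models a switch or a reconfigurable network [2, 3]. Allowing an arbitrary set of endpoints also captures scheduling with conflicts [4]. We measure a schedule by its maximum response time, the longest time that a job spends in the system.

Pa, Rajaraman and Stalfa [1] proved that no deterministic algorithm has a bounded competitive ratio without extra resources. They then gave an algorithm, Proportional Allocation, with maximum response time at most $\lceil \mathrm{OPT}/(s-1)\rceil$ when capacities are multiplied by $s$. They observed that this guarantee does not depend on the number of endpoints.

Proportional Allocation spreads a job over many rounds, and the known bounds for algorithms that execute each job in a single round are weaker. For two endpoints with unit demands and capacities, Batch Decomposition has ratio 2 at augmentation 2 and ratio 1 at augmentation 4 [1]. For general demands on a switch, LP Batch has ratio 2 at augmentation 4 [2]. The authors of [1] ask for the best tradeoffs, and in particular for lower bounds under augmentation. We study this question for unsplittable jobs.

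### 1.1 Overview of Results & Techniques

An algorithm has *resources $s$* if it has either integer capacity augmentation $s\ge2$ or speed $s>1$. Both notions, and the asymptotic ratio, are defined in Section 2. Let
$$\rho=\frac1{s-1}+\frac1s .$$

**Lower bound for many endpoints.** Our main result is that the guarantee of Proportional Allocation cannot be recovered without splitting.

**Theorem 1.** *If jobs may have any number of endpoints, then every randomized online nonsplitting algorithm with resources $s$ has asymptotic ratio at least $\rho$, even with unit demands and capacities.*

**A matching upper bound.** A batching algorithm, Replay Batch, attains this bound. It solves an offline instance exactly for each batch, so it does not run in polynomial time.

**Theorem 2.** *For any demands, capacities and sets of endpoints, Replay Batch with resources $s$ produces a nonsplitting schedule with maximum response time at most*
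$$\max\left\{1,\left\lceil\frac{\mathrm{OPT}-1}{s-1}\right\rceil\right\}+\left\lceil\frac{\mathrm{OPT}}{s}\right\rceil-1 .$$

This bound is at most $\frac32\mathrm{OPT}$ for $s=2$ and at most $\mathrm{OPT}$ for $s=3$. So with unrestricted endpoints, the least capacity augmentation with which a nonsplitting algorithm can match the optimum is exactly 3, whereas 2 suffices with splitting. The two theorems also show that the best asymptotic ratio for conflict scheduling on arbitrary graphs at speed $1+\varepsilon$ is $1/\varepsilon+1/(1+\varepsilon)$.

**Two endpoints.** For two endpoints with unit demands and capacities, the term $1/s$ disappears.

**Theorem 3.** *Consider jobs with two endpoints, unit demands and unit capacities, and online nonsplitting algorithms with resources $s$.*

*(a) Every randomized algorithm has asymptotic ratio at least $1/(s-1)$, even on bipartite instances.*

*(b) A deterministic polynomial-time algorithm, Sliding Decomposition, has maximum response time at most $\mathrm{OPT}/(s-1)+O(\mathrm{OPT}^{3/4})$.*

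The algorithm extends to general demands, where we do not claim that it is optimal.

**Theorem 4.** *Consider jobs with two endpoints and general demands and capacities. Let $\kappa=1$ for bipartite instances and $\kappa=2$ in general. For every real capacity augmentation $s>1+\kappa$, a polynomial-time online nonsplitting algorithm has maximum response time at most $\mathrm{OPT}/(s-1-\kappa)+O(\mathrm{OPT}^{3/4})$.*

| Setting | $s=2$ | $s=3$ | $s=4$ | Source |
|---|---|---|---|---|
| Two endpoints, unit case | 2 | 2 | 1 | [1] |
| Two endpoints, unit case | 1 | 1/2 | 1/3 | Theorem 3, tight |
| Bipartite, general demands, polynomial time | – | – | 2 | [2] |
| Bipartite, general demands, polynomial time | – | 1 | 1/2 | Theorem 4 |
| Any endpoints, unit or general demands | 3/2 | 5/6 | 7/12 | Theorems 1 and 2, tight |

*Table 1: Ratios for unsplittable jobs under capacity augmentation $s$. The new entries are asymptotic ratios.*

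With unit demands and capacities, only the integer part of the capacity augmentation can be used. Theorems 1–3 therefore also settle every real capacity augmentation $s\ge2$, with $\lfloor s\rfloor$ in place of $s$.

**Techniques.** The input for Theorem 1 is consistent with many offline schedules, which we call scenarios. Up to a negligible remainder, all that an algorithm can do in a round is copy about $s$ time slots from these scenarios. To finish the jobs of one release round, it must copy nearly all the relevant slots of a single scenario. Soon after it invests in a scenario, later jobs stop being consistent with that scenario. Every algorithm is thus forced to work in batches, and counting the copied slots gives $\rho$.

Two endpoints are different because a multigraph can be cut into $m$ pieces that each need about $1/m$ as many matchings as the whole. This lets us spread a batch evenly over time without splitting any job.

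### 1.2 Related work

The closest work is [1] and [2]. Jahanjou et al. [2] also show that the offline problem is NP-hard. Irani and Leung [4] study maximum response time in conflict scheduling without augmentation, and the lower bound in [1] adapts their construction. Dinitz and Moseley [3] study weighted total response time with speed augmentation. Jäger, Lindermayr and Zondervan [5] give recent results for that objective under general packing constraints. We know of no published lower bound for online maximum response time in ECFS that applies to all algorithms with augmentation.

Collecting arrivals while the previous batch runs is a standard device [1, 2, 6, 7]. Replay Batch differs only in keeping the time order of an optimal schedule within each batch.

The conflict graph in Theorem 1 is built from powers of complete graphs. Large independent sets in such powers are known to be governed by few coordinates [8], a fact used in hardness proofs for coloring [9]. We need only an elementary form of this fact, and prove it by the high-degree argument that goes back to Erdős [10]. Halldórsson and Szegedy [11] prove lower bounds for the related problem of online coloring.

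Sliding Decomposition uses the edge-coloring algorithm of Sanders and Steurer [12]. Theorem 4 uses the sort-and-group rounding of [14, 15].

## 2 Model

Each node $v$ has a capacity $c_v$. Each job $j$ has a set of endpoints, a release round $r_j\ge1$, and a demand that is at most the capacity of each of its endpoints. The *load* of a set of jobs on $v$ is the total demand of those having endpoint $v$, divided by $c_v$. In the *unit case*, all demands and capacities are 1.

A *nonsplitting* schedule executes each job $j$ in a single round $t\ge r_j$. The response time of $j$ is then $t-r_j+1$. We write $\mathrm{OPT}$ for the least maximum response time of a nonsplitting schedule that puts load at most 1 on every node in every round. An online algorithm learns of a job at the start of its release round.

We use the two forms of extra resources discussed in [1].

- With *capacity augmentation $s$*, each round may put load $s$ on each node.
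- With *speed $s$*, round $t$ consists of $s_t=\lfloor st\rfloor-\lfloor s(t-1)\rfloor$ *steps*, and each step may put load 1 on each node.

Any $w$ consecutive rounds contain between $\lfloor sw\rfloor$ and $sw+1$ steps, and the first $w$ rounds contain at most $sw$.

For integer $s$, a schedule with speed $s$ is also valid under capacity augmentation $s$. We therefore prove Theorems 2 and 3(b) for speed. Our lower bounds use only that, in the unit case, each node serves at most $s_t$ jobs in round $t$. This holds for both forms.

The *asymptotic ratio* of an algorithm with maximum response time $\mathrm{ALG}$ is
$$\limsup_{F\to\infty}\ \sup\{\mathbb E[\mathrm{ALG}]/F:\ \text{instances with }\mathrm{OPT}\le F\}.$$
A lower bound on this quantity also bounds the usual competitive ratio, with or without an additive constant. Instances do not depend on the algorithm's random choices, and the number of nodes is unrestricted. Constants in $O(\cdot)$ depend only on $s$.

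## 3 Lower Bounds with Resource Augmentation

Both lower bounds use a random instance whose distribution does not depend on the algorithm. By averaging over the algorithm's random choices, it suffices to analyze a deterministic algorithm.

### 3.1 Many Endpoints

In this section we prove Theorem 1. Fix $0<\varepsilon<1/(s-1)$ and let $\beta=1/(s-1)-\varepsilon/2$. Since $1+1/\beta>s$, every sufficiently large integer $K$ satisfies $K\ge\max\{6/\varepsilon,\,2\lceil\beta\rceil\}$ and
$$(K-1)\left(1+\frac{1-2\lceil\beta\rceil/K}{\beta}\right)>s(K+\rho). \tag{1}$$
Fix such a $K$, and set
$$\bar s=\lceil s\rceil,\qquad W=\lceil sK^2(K+\rho)\rceil,\qquad q=W^{K^2-1}.$$
Let $F$ be any multiple of $K$ with
$$F\ge e^{2s\rho K}(K+\rho)(\bar sq)^2, \tag{2}$$
and set
$$p=F/K,\qquad T=KF,\qquad R=\lfloor(\rho-\varepsilon)F\rfloor .$$

**Scenarios.** Divide rounds $1,\dots,T$ into $K^2$ *periods* of $p$ rounds each. The *scenarios* are the elements of $A_1=\{1,\dots,q\}$. For $\ell<K^2$, let $A_{\ell+1}$ be a uniformly random subset of $A_\ell$ of size $|A_\ell|/W$. The scenarios in $A_\ell$ are *alive* in the rounds of period $\ell$. Exactly one scenario stays alive throughout.

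**Jobs.** The *window* of round $r$ is $\{r,\dots,r+F-1\}$. A *potential job* is a pair $(r,x)$, where $1\le r\le T$ and $x$ is a function from a nonempty set of scenarios to the window of $r$. Its *labels* are the pairs $(i,x(i))$. A label $(i,\tau)$ says that scenario $i$ would execute the job in round $\tau$.

In each round $r$ of period $\ell$, we release all $F^{|A_\ell|}$ potential jobs $(r,x)$ for which $x$ has domain $A_\ell$. Every job has unit demand.

**Nodes.** For every nonempty set of at most $\bar s+1$ potential jobs with pairwise disjoint label sets, we create a unit-capacity node. This node is an endpoint of exactly the jobs in that set. The nodes do not depend on the random choices, so the input through period $\ell$ is determined by $A_1,\dots,A_\ell$.

Two jobs share a node exactly when they share no label. Under speed augmentation, the construction is thus also an instance of conflict scheduling.

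**Lemma 3.1.** $\mathrm{OPT}\le F$.

*Proof.* Let $i$ be the scenario that stays alive, and execute each job $(r,x)$ in round $x(i)$. Any two jobs executed in round $\tau$ share the label $(i,\tau)$, so they share no node. ∎

We next describe what the algorithm can do in one round. Give each job of period $\ell$ the *weight* $F^{-|A_\ell|}$, so that the jobs released in one round have total weight 1. We will use the following fact:

$$\text{the jobs that contain two given distinct labels have total weight at most }1/F. \tag{3}$$

Indeed, no job contains two labels of the same scenario. If the scenarios differ, such jobs are released in at most $F$ rounds, and each of these rounds contributes at most $F^{-2}$.

Call a label *heavy in round $t$* if the jobs that contain it and are executed in round $t$ have total weight greater than $\bar sq/F$. Call an executed job *stray* if none of its labels is heavy in the round of its execution.

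**Lemma 3.2.** *At most $s_t$ labels are heavy in round $t$. The stray jobs executed in round $t$ have total weight at most $(\bar sq)^2/F$.*

*Proof.* No $s_t+1$ jobs executed in round $t$ have pairwise disjoint label sets, since such jobs have a common node.

Suppose that distinct labels $\lambda_1,\dots,\lambda_{s_t+1}$ are heavy. For $a=1,\dots,s_t+1$ in turn, choose a job executed in round $t$ that contains $\lambda_a$, contains no label of a previously chosen job, and contains no $\lambda_b$ with $b>a$. At most $\bar sq$ labels are forbidden, and $\lambda_a$ is not among them. By (3), they exclude weight at most $\bar sq/F$ from the jobs containing $\lambda_a$, so a choice exists. The chosen jobs have pairwise disjoint label sets, a contradiction.

For the second claim, take a maximal family of stray jobs of round $t$ with pairwise disjoint label sets. It has at most $\bar s$ members, and hence at most $\bar sq$ labels, none of them heavy. By maximality, every stray job of the round contains one of these labels. Each label accounts for weight at most $\bar sq/F$. ∎

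A *mark* of scenario $i$ is a pair $(t,\tau)$ such that $t\le T+R$ and the label $(i,\tau)$ is heavy in round $t$. By Lemma 3.2,
$$\text{all scenarios together have at most }s(T+R)\le s(K+\rho)F\text{ marks.} \tag{4}$$

For a release round $r$ and a scenario $i$ alive in it, let $h_i(r)$ be the number of $\tau$ in the window of $r$ such that $(i,\tau)$ is heavy in at least one of the rounds $r,\dots,r+R-1$. If some such $i$ has $h_i(r)\ge F-p+1$, we choose one and *assign* $r$ to it.

The next lemma is where unsplittability matters. Partial progress in several scenarios does not add up to finishing the jobs of a round.

**Lemma 3.3.** *If $\mathrm{ALG}\le R$, then at least $(K-1)F$ release rounds are assigned.*

*Proof.* Let $r$ be unassigned. Its jobs are executed in rounds $r,\dots,r+R-1$. Those that contain no label heavy in any of these rounds are stray. Since every function from the alive scenarios to the window is a job, their weight is exactly
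$$\prod_i\left(1-\frac{h_i(r)}F\right),$$
where $i$ ranges over the scenarios alive in round $r$.

Each $h_i(r)/F$ is at most $1-1/K$. For $0\le y\le1-1/K$ we have $1-y\ge e^{-y/(1-y)}\ge e^{-Ky}$. Lemma 3.2 also gives $\sum_ih_i(r)\le sR+1\le2s\rho F$. The product is therefore at least $e^{-2s\rho K}$.

By Lemma 3.2, all stray jobs together weigh at most $(T+R)(\bar sq)^2/F\le(K+\rho)(\bar sq)^2$. By (2), at most $F$ of the $KF$ release rounds are unassigned. ∎

We say that scenario $i$ *starts* in the round $t_i$ in which it receives its $p$-th mark, if there is such a round. Call the outcome *good* if, for every $\ell<K^2$, no scenario that starts in period $\ell$ belongs to $A_{\ell+1}$.

**Lemma 3.4.** *The outcome is good with probability at least $1-1/K$.*

*Proof.* The set of scenarios that start in period $\ell$ is determined by $A_1,\dots,A_\ell$. Conditioned on these sets, each such scenario belongs to $A_{\ell+1}$ with probability at most $1/W$. By (4), at most $sK(K+\rho)$ scenarios start in any outcome. Summing over periods, the probability of a bad outcome is at most $sK(K+\rho)/W\le1/K$. ∎

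In a good outcome, each scenario behaves like a batch. It serves a short interval of release rounds and pays an overhead of nearly $F$ marks.

**Lemma 3.5.** *Suppose that the outcome is good and that $n_i\ge1$ rounds are assigned to scenario $i$. Then $n_i\le\beta F$, and $i$ has at least $n_i+F-2\lceil\beta\rceil p$ marks.*

*Proof.* Let $r$ be assigned to $i$. Then $i$ has at least $F-p+1\ge p$ marks by round $r+R-1$, so it has started by then. At most $p-1$ of its marks precede round $t_i$. Hence at least $F-2p+2$ marks lie in rounds $t_i,\dots,r+R-1$, and Lemma 3.2 gives
$$s(r+R-t_i)+1\ge F-2p+2 .$$

On the other hand, $i$ is alive in round $r$ and the outcome is good. So either $t_i>T$, or $r$ is no later than the end of the period containing $t_i$. In both cases $r<t_i+p$. Together these bounds give
$$t_i-R+F/s-2p<r<t_i+p .$$
This open interval has an integer right endpoint, and its length is
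$$R-F/s+3p\le\left(\frac1{s-1}-\varepsilon+\frac3K\right)F\le\beta F.$$
It therefore contains at most $\beta F$ integers, which proves the first claim.

Let $Y$ be the union of the windows of the rounds assigned to $i$. Then $|Y|\ge n_i+F-1$. Cut the interval above into at most $\lceil\beta\rceil$ runs of at most $F$ consecutive rounds. Within a run, the windows of the first and last assigned rounds cover the windows of all other assigned rounds. So $Y$ is the union of the windows of at most $2\lceil\beta\rceil$ assigned rounds.

Each of these windows contains at most $p-1$ values $\tau$ that occur in no mark $(t,\tau)$ of $i$. The number of marks of $i$ is thus at least
$$n_i+F-1-2\lceil\beta\rceil(p-1)\ge n_i+F-2\lceil\beta\rceil p. \qquad ∎$$

*Proof of Theorem 1.* Suppose that the outcome is good and $\mathrm{ALG}\le R$. By Lemma 3.5, a scenario with $n_i\ge1$ assigned rounds has at least
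$$n_i+\left(1-\frac{2\lceil\beta\rceil}K\right)F\ \ge\ n_i\left(1+\frac{1-2\lceil\beta\rceil/K}{\beta}\right)$$
marks. By Lemma 3.3, $\sum_in_i\ge(K-1)F$. By (1), the total number of marks exceeds $s(K+\rho)F$, contradicting (4).

Every good outcome therefore has $\mathrm{ALG}\ge R+1>(\rho-\varepsilon)F$. By Lemma 3.4,
$$\mathbb E[\mathrm{ALG}]\ge(1-1/K)(\rho-\varepsilon)F,$$
while $\mathrm{OPT}\le F$ by Lemma 3.1. This holds for arbitrarily large $F$. Letting $K\to\infty$ and then $\varepsilon\to0$ proves the theorem. ∎

For fixed $s$, $\varepsilon$ and $K$, the numbers of jobs and nodes are polynomial in $F$.

### 3.2 Two Endpoints

For Theorem 3(a), the adversary repeatedly moves the algorithm's backlog to new nodes. It then continues on a random subset of these nodes, which the offline schedule has kept empty.

*Proof of Theorem 3(a).* Let $k$ be large, and set
$$c=\left\lfloor\frac{k(k-1)-2}{(s-1)k}\right\rfloor,\qquad R=ck,\qquad P=2Rk.$$
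A *block* consists of $k$ rounds, and a *stage* consists of $c$ blocks. There are $P$ stages. Stage $i$ acts on a set $V_i$ of nodes, where $|V_1|=k^P$, and proceeds as follows.

1. In the first round, each node of $V_i$ receives $k(k-1)$ *leaf jobs*. The other endpoint of each leaf job is used by no other job.
2. The set $V_i$ is divided into groups of $k$ nodes, and each group is given $k$ fresh nodes. In the first round of every block, one job is released between each node of a group and each fresh node of that group.
3. After the stage, one fresh node per group is chosen uniformly at random. The chosen nodes form $V_{i+1}$.

The resulting graph is bipartite.

We first show that $\mathrm{OPT}\le k(k+1)$. Fix a group, and let $x$ be its chosen node. Number the blocks from the start of the stage, continuing past its end. In block $b$, execute:

- the jobs at $x$ released in block $b$, if $b\le c$;
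- $k-1$ leaf jobs at each node of the group, if $b\le k$;
- the jobs at the other fresh nodes released in block $b-k$, if $k<b\le k+c$.

These jobs form a bipartite graph of maximum degree at most $k$, so they fit into the block by König's edge-coloring theorem. All response times are at most $k(k+1)$. Node $x$ is empty when the stage ends, and it is the only one of these nodes that later stages use. The schedules of different stages are therefore compatible.

We now turn to the algorithm. Let $Z_i\in[0,R]$ be the average number of jobs pending at a node of $V_i$ just before stage $i$, for $i\le P+1$. Let $E_i$ be the event that, for each $j\le i$, all jobs released by the first round of stage $j$ are finished by the end of that stage. If $\mathrm{ALG}\le R$, then $E_P$ occurs.

During stage $i$, a node of $V_i$ receives $k(k-1)+R$ jobs and serves at most $sR+1$. By the choice of $c$, its number of pending jobs grows by at least 1. On $E_i$, all of these pending jobs lead to fresh nodes. There are $|V_i|$ fresh nodes, so they have at least $Z_i+1$ pending jobs on average.

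Let $z_i=\mathbb E[Z_{i+1}\mathbf 1_{E_i}]$, where $E_0$ is the sure event and $z_0=0$. The choice of $V_{i+1}$ is made after stage $i$, so
$$z_i\ \ge\ \mathbb E[(Z_i+1)\mathbf 1_{E_i}]\ \ge\ z_{i-1}-R\big(\Pr[E_{i-1}]-\Pr[E_i]\big)+\Pr[E_i].$$
Summing over $i$ gives $R\ge z_P\ge-R+P\Pr[E_P]$, and hence $\Pr[E_P]\le1/k$. Thus
$$\mathbb E[\mathrm{ALG}]\ge(1-1/k)R=(1-o(1))\,\frac{k(k+1)}{s-1}. \qquad ∎$$

## 4 Upper Bounds for Maximum Response Time

All of our upper bounds rest on one observation. An optimal schedule executes the jobs released in an interval $I$ within $|I|+\mathrm{OPT}-1$ rounds.

### 4.1 Any Number of Endpoints

**Algorithm 1: Replay Batch.** Start with $a=0$ and $b=1$, and repeat the following.

1. At the start of round $b$, take the jobs released in rounds $a+1,\dots,b$. Compute an optimal unaugmented schedule for these jobs alone, with their original release times.
2. Execute rounds $a+1,a+2,\dots$ of that schedule in order, one per step, beginning with the first step of round $b$. Stop when all of these jobs are done.
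3. Set $a\leftarrow b$. Let the new $b$ be the round after the last one used, or $a+1$ if the batch was empty.

*Proof of Theorem 2.* Every job of a batch is released by round $b$, and every step has load at most 1 on each node. The schedule is therefore valid at speed $s$. Note that $N$ steps, starting from the first step of a round, take at most $\lceil N/s\rceil$ rounds.

Write $F=\mathrm{OPT}$ and $U=\max\{1,\lceil(F-1)/(s-1)\rceil\}$. We claim that $b-a\le U$ for every batch. This holds for the first batch. If it holds for some batch, then the computed schedule has maximum response time at most $F$, so it has at most $U+F-1\le sU$ rounds. Replaying it takes at most $U$ rounds, which proves the claim for the next batch.

A job released in round $a+k$, where $k\ge1$, is executed within the first $k+F-1$ steps of its batch. Its response time is at most
$$(b-a)-k+\left\lceil\frac{k+F-1}s\right\rceil .$$
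This expression is nonincreasing in the integer $k$, so it is at most $U-1+\lceil F/s\rceil$. ∎

### 4.2 Two Endpoints with Unit Demands and Capacities

We regard a set of jobs as a loopless multigraph $G$ with maximum degree $\Delta(G)$. Let $E_G(U)$ be the set of its edges inside a node set $U$. The fractional chromatic index of $G$ is
$$\chi^*(G)=\max\left\{\Delta(G),\ \max_{|U|\ge3\text{ odd}}\frac{2|E_G(U)|}{|U|-1}\right\}.$$
It is a lower bound on the number of matchings needed to cover $G$, and it can be computed in polynomial time [13, Chapter 28]. If $G_I$ denotes the jobs released in the interval $I$, then
$$\chi^*(G_I)-|I|+1\le\mathrm{OPT}. \tag{5}$$

**Lemma 4.1 (Sanders and Steurer [12]).** *Every loopless multigraph $G$ can be partitioned in polynomial time into at most $\chi^*(G)+O(\sqrt{\chi^*(G)})$ matchings.*

We also use a standard Euler-circuit split.

**Lemma 4.2.** *Every multigraph can be partitioned in polynomial time into two halves with the following property. A node of degree $d$ has degree at most $d/2+1$ in each half, and an edge of multiplicity $\mu$ has multiplicity at most $(\mu+1)/2$ in each half.*

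*Proof.* Pair up parallel edges, and put one edge of each pair in each half. A simple graph remains. Join its odd-degree nodes to a new node. In each component, assign edges alternately to the two halves along an Euler circuit, starting at the new node if the component contains it. Then delete the added edges. At each original node, the degrees in the two halves differ by at most 2. ∎

A *piece of share $2^{-i}$* of $G$ is a subgraph obtained by $i$ successive halvings. By induction, a node of degree $d$ in $G$ has degree at most $d/2^i+2$ in the piece, and an edge of multiplicity $\mu$ has multiplicity at most $\mu/2^i+1$.

The algorithm divides time into *frames*. The jobs released in one frame form a *batch*. When the frame ends, its batch is stored as a single piece of share 1. Empty batches and pieces are treated like any others. The constant $C\ge1$ is fixed in the analysis.

**Algorithm 2: Sliding Decomposition.** At the start of frame $f$, do the following.

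1. Let $\Lambda_f$ be the maximum of $C^4$ and of $\chi^*(G_I)-|I|+1$ over all intervals $I$ of past rounds. Let $m_f$ be the largest power of two that is at most $\Lambda_f^{1/4}$.
2. Set $D_f=\Lambda_f/(s-1)+C\Lambda_f^{3/4}$. The frame lasts $B_f=\lfloor D_f/m_f\rfloor$ rounds.
3. Halve all unexecuted pieces until each has share $1/m_f$. Take one piece from every batch that has any left, and let $H$ be the union of these pieces.
4. Partition $H$ into matchings by Lemma 4.1, and execute one matching per step.

*Proof of Theorem 3(b).* The sequences $\Lambda_f$, $m_f$ and $D_f$ are nondecreasing, so line 3 is well defined. Also $B_f\ge1$. Since $\Lambda_f\ge C^4$, we have $D_f\le s\Lambda_f/(s-1)$, and so $B_f=O(\Lambda_f^{3/4})$. Until we fix $C$, no implicit constant depends on it.

Fix a frame $f$, and write $\Lambda,m,D$ for its parameters. Suppose that the batch of frame $g$ supplies a piece in frame $f$. It then supplies a piece in each of the frames $g+1,\dots,f$, so
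$$\sum_{h=g+1}^f\frac1{m_h}\le1 .$$
Since $m_h\le m$ and $B_h\le D/m_h$, it follows that
$$f-g\le m\qquad\text{and}\qquad\sum_{h=g}^fB_h\le D+O(\Lambda^{3/4}). \tag{6}$$

We show that $H$ fits into frame $f$. In the first frame $H$ is empty. Otherwise, let $g$ be the oldest frame whose batch supplies a piece, and let $I$ consist of frames $g,\dots,f-1$. Put $\alpha=\chi^*(G_I)/m$. By (6) and the definition of $\Lambda$,
$$\alpha\le\frac{|I|+\Lambda}m\le\frac{D+\Lambda}m+O(\Lambda^{1/2}).$$
In particular, $\alpha=O(\Lambda^{3/4})$.

The graph $H$ consists of at most $m$ pieces, so $\Delta(H)\le\alpha+2m$. Each multiplicity in $H$ exceeds $1/m$ times the corresponding multiplicity in $G_I$ by at most $m$. For an odd set $U$ with $3\le|U|\le m$, this gives
$$\frac{2|E_H(U)|}{|U|-1}\le\alpha+m|U|\le\alpha+m^2 .$$
For $|U|>m$, the same quotient is at most $(1+1/m)\Delta(H)$. Thus $\chi^*(H)\le\alpha+O(\Lambda^{1/2})$. By Lemma 4.1, the number of matchings is at most
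$$\frac{D+\Lambda}m+C_0\Lambda^{1/2}, \tag{7}$$
where $C_0$ depends only on $s$.

Since $sD=D+\Lambda+(s-1)C\Lambda^{3/4}$, the number of steps in the frame is at least
$$\lfloor sB_f\rfloor\ \ge\ \frac{sD}m-s-1\ \ge\ \frac{D+\Lambda}m+(s-1)C\Lambda^{1/2}-s-1. \tag{8}$$
With $C=(C_0+s+1)/(s-1)$, this is at least (7). Hence every frame executes all of its pieces.

By (6), a job executed in frame $f$ has response time at most $D_f+O(\Lambda_f^{3/4})$. By (5), $\Lambda_f\le\max\{C^4,\mathrm{OPT}\}$. The theorem follows. ∎

### 4.3 Two Endpoints with General Demands and Capacities

For general demands, we replace Lemmas 4.1 and 4.2 by the following form of sort-and-group rounding [14, 15]. Recall that $\kappa=1$ for bipartite instances and $\kappa=2$ in general.

**Lemma 4.3.** *For every integer $w\ge1$, a set of two-endpoint jobs can be partitioned in polynomial time into $w$ parts such that a node with total load $y$ has load at most $y/w+\kappa$ in each part.*

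*Proof.* At each node, sort the jobs by nonincreasing demand and cut the list into groups of $\kappa w$, the last possibly smaller. Attach each group to its own copy of the node. The resulting multigraph has maximum degree at most $\kappa w$. It can be partitioned into $w$ subgraphs of maximum degree at most $\kappa$, by König's theorem when $\kappa=1$ and by Petersen's 2-factor theorem when $\kappa=2$ (see [13]).

Fix a node and a part. The first group contributes load at most $\kappa$. Each job in a later group has at most $1/(\kappa w)$ times the load of the preceding group. The later groups therefore contribute at most $y/w$ in total. ∎

*Proof of Theorem 4.* Let $\sigma=s-\kappa>1$. Run Algorithm 2 with $\sigma$ in place of $s$, and with three changes.

- Replace $\chi^*(G_I)$ by the largest load of $G_I$ on a node. Inequality (5) still holds; its left side now gives the interval lower bound of [1].
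- Halve pieces by Lemma 4.3 with $w=2$. If a batch has load $y$ on a node, then a piece of share $1/m$ has load at most $y/m+2\kappa$ on it.
- In line 4, partition $H$ by Lemma 4.3 with $w=B_f$, and execute one part per round.

The proof of (6) is unchanged. So $H$ has load at most
$$\frac{|I|+\Lambda}m+2\kappa m\le\frac{D+\Lambda}m+O(\Lambda^{1/2})$$
on every node. By (8) with $\sigma$ in place of $s$, this is at most $\sigma B_f$ for a suitable constant $C$. Each round thus has load at most $\sigma+\kappa=s$ on every node. As before, (5) and (6) bound all response times by $\mathrm{OPT}/(\sigma-1)+O(\mathrm{OPT}^{3/4})$. ∎

## 5 Discussion and Open Problems

We have determined the best asymptotic ratio for unsplittable jobs in two settings. It is $1/(s-1)+1/s$ when the number of endpoints is unrestricted, and $1/(s-1)$ for two endpoints in the unit case.

Several intermediate cases remain open. For two endpoints with general demands and capacity augmentation 2, our results place the best asymptotic ratio between $1$ and $3/2$. The jobs in Theorem 1 have a number of endpoints that grows with $F$, so we also do not know the asymptotic ratio for a fixed number $k\ge3$ of endpoints. Finally, for two endpoints in the unit case, augmentation 3 suffices to match the optimum, while augmentation 2 comes within an additive $O(\mathrm{OPT}^{3/4})$. We do not know whether augmentation 2 suffices to match it exactly.
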